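# RPS Instability in Coarse Q-learning: A Short Proof by Order and Symmetry

Claude

*Autonomous unpublished manuscript*

## A Menus, payoff signals and equilibria

This note gives a short proof of Proposition 4 of Jehiel and Satpathy (2026a), henceforth JS, which we take as the main theorem of that appendix. It states that coarse Q-learning (CQL) on the rock-paper-scissors (RPS) tree with full menu support has a supercritical Hopf bifurcation and, at high sensitivity, a single equilibrium, which is unstable. We recover every part of it on a larger parameter range. The only outside result in the proof is the planar Hopf theorem, and all calculations are done by hand.

Identify the classes $R,P,S$ with $0,1,2\in\mathbb Z/3$, and fix $z\in(-1,0)$. Each of the seven nonempty menus has probability $1/7$. Class $s$ pays $1$ in $\{s,s-1\}$, $-1$ in $\{s,s+1\}$, $z$ in $\{s\}$, and $-z$ in $\{R,P,S\}$. The tree is invariant under cyclic relabeling.

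A choice profile specifies the probability $\sigma_{s,r}$ of choosing $s$ from $\{s,r\}$ and the probability $\tau_s$ of choosing $s$ from $\{R,P,S\}$. Put
$$D_s:=1+\sigma_{s,s-1}+\sigma_{s,s+1}+\tau_s\in[1,4].$$
The expected payoff conditional on choosing $s$ splits as
$$g_s=b_s+z\varphi_s,\qquad b_s:=\frac{\sigma_{s,s-1}-\sigma_{s,s+1}}{D_s},\qquad \varphi_s:=\frac{1-\tau_s}{D_s}.\tag{1}$$

### A.1 Equilibria and high-sensitivity limits

Given valuations $\mathbf v\in\mathbb R^3$ and a sensitivity $\beta\ge0$, the logit profile is
$$\sigma_{s,r}=\frac{e^{\beta v_s}}{e^{\beta v_s}+e^{\beta v_r}}=\frac12+\frac12\tanh\frac{\beta(v_s-v_r)}2,\qquad \tau_s=\frac{e^{\beta v_s}}{\sum_r e^{\beta v_r}}.$$
Inserting it in (1) defines $g(\mathbf v;\beta)$. The CQL dynamics are $\dot{\mathbf v}=g(\mathbf v;\beta)-\mathbf v$, and their rest points are the *smooth valuation equilibria* (SVE). A *limiting SVE* (LSVE) is a limit of SVE along a sequence $\beta_n\to\infty$.

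A *valuation equilibrium* (VE), in the sense of Jehiel and Samet (2007), is a vector $\mathbf v$ together with a choice profile that uses only highest-valued classes in each menu and satisfies $\mathbf v=g$. Ties may be broken differently in different menus.

Adding a constant to all valuations does not change $g$. The dynamics therefore induce *reduced dynamics* in $x:=v_R-v_S$ and $y:=v_P-v_S$, whose rest points correspond one-to-one to SVE. We write $\mathcal V(\beta)$ and $\mathcal V(\infty)$ for the sets of SVE and LSVE in these coordinates.

At equal valuations, $D_s=7/3$, $b_s=0$ and $\varphi_s=2/7$. Hence $\frac{2z}7\mathbf 1$ is an SVE for every $\beta$, and
$$(0,0)\in\mathcal V(\beta)\qquad\forall\,\beta\in[0,\infty].\tag{2}$$

**Lemma A.1.** *Any sequence of SVE with $\beta_n\to\infty$ has a subsequence along which valuations and choice profiles converge to a VE. If $P$ is strictly lowest in this VE, then $\tau_R=\sigma_{R,S}$.*

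*Proof.* SVE valuations are averages of payoffs and so lie in $[-1,1]^3$. Compactness gives a convergent subsequence, and $\mathbf v=g$ passes to the limit because $D_s\ge1$. If $v_s<v_r$ in the limit, the probability of choosing $s$ from a menu containing $r$ is at most $e^{\beta_n(v_{n,s}-v_{n,r})}\to0$. The last claim is the limit of the logit identity $\tau_R=(1-\tau_P)\sigma_{R,S}$. □

### A.2 A valuation gap

Let $\delta(\mathbf v):=\max_s v_s-\min_s v_s$. The following lemma is the key step.

**Lemma A.2.** *For $\beta>0$, every SVE satisfies either $\delta=0$ or $\delta\ge\frac18-\frac2\beta$.*

*Proof.* Under logit choice, $b_s$ has the sign of $v_{s+1}-v_{s-1}$. Also, $v_s\ge v_r$ implies $\tau_s\ge\tau_r$ and, comparing term by term, $D_s\ge D_r$. It thus implies $z\varphi_s\ge z\varphi_r$.

Relabel cyclically so that $v_P$ lies weakly between $v_R$ and $v_S$. At an SVE,
$$v_P-v_R=b_P+(-b_R)+(z\varphi_P-z\varphi_R).$$
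The three summands are all nonnegative if $v_R\le v_P\le v_S$, and all nonpositive if $v_R\ge v_P\ge v_S$. In either case $\delta\ge|v_P-v_R|\ge|b_P|$. Since $D_P\le4$, and since on $[0,\infty)$ the function $\tanh u$ is subadditive and at least $u/(1+u)$,
$$\delta\ \ge\ \frac18\Big(\tanh\frac{\beta|v_P-v_R|}2+\tanh\frac{\beta|v_S-v_P|}2\Big)\ \ge\ \frac18\tanh\frac{\beta\delta}2\ \ge\ \frac{\beta\delta}{8(2+\beta\delta)}.$$
For $\delta>0$ this gives $2+\beta\delta\ge\beta/8$. □

## B Instability on the full-support RPS tree

Proposition 1 below is due to JS for $z\in(12-4\sqrt{10},0)$. Our hypotheses cover that range, since $13-8\sqrt3\approx-0.856$ lies below $12-4\sqrt{10}\approx-0.649$. We keep their three-step plan, their parametrization of ties, and their idea of passing from SVE to VE. The steps change as follows.

For part (i), JS examine order cones and tie faces and maximize a rational function of two variables. We need two cases and one discriminant. For part (ii), they report a symbolic computation of the first Lyapunov coefficient. We use symmetry to reduce it to a Taylor coefficient in one variable. Restricting Taylor series by symmetry is a standard device (Golubitsky et al., 1988). For part (iii), they combine a rescaling argument, second-derivative and determinant estimates, and Brouwer degree. Lemma A.2 replaces all of these.[^1]

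Stable cycles arising from Hopf bifurcations of three-strategy logit dynamics appear earlier in Hommes and Ochea (2012). Jehiel and Satpathy (2026b) obtain cycling of CQL on an open set of three-class problems, and Satpathy (2026) obtains it in Markov decision problems. The comparison of proofs above is with JS only.

[^1]: The argument also repairs two points in JS. In their Step 3, the radius $\rho$ is first chosen so that $B_{\rho/\beta}(0)$ contains every SVE. It is later decreased, but the containment is used again. In their Step 1, the denominator $3-\alpha-\lambda$ of $g_S$ should be $4-\alpha-\lambda$, which accounts for the different thresholds.

**Proposition 1.** *Let $z\in(-1,0)$ and $\beta_c:=-98/(27z)$.*

*(i) If $z>13-8\sqrt3$, the only VE valuation profile is $(x,y)=(0,0)$. For every $z\in(-1,0)$, $\mathcal V(\infty)=\{(0,0)\}$.*

*(ii) The origin is an SVE for every $\beta\ge0$, and the Jacobian of the reduced dynamics there is*
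$$A(\beta,z)=\Big(-1-\frac{27\beta z}{98}\Big)I+\frac{3\beta}{28}\begin{pmatrix}-1&2\\-2&1\end{pmatrix}.\tag{3}$$
*The origin is a stable focus for $\beta<\beta_c$ (degenerating to $A=-I$ at $\beta=0$), non-hyperbolic at $\beta_c$, and an unstable focus for $\beta>\beta_c$. The Hopf bifurcation at $\beta_c$ is supercritical, so a locally attracting periodic orbit branches from the origin for $\beta$ slightly above $\beta_c$.*

*(iii) There is $\bar\beta<\infty$ such that $\mathcal V(\beta)=\{(0,0)\}$ for all $\beta\ge\bar\beta$. Thus, for large $\beta$, the only SVE is linearly unstable and no SVE is asymptotically stable.*

*Proof.* *Step 1: VE and LSVE.* Suppose a VE has unequal valuations. Then either one class or two classes are highest.

In the first case, we may take the highest class to be $P$. It is chosen in all four of its menus, so $v_P=0$. With $\alpha:=\sigma_{R,S}$,
$$v_R=\frac{z+\alpha}{1+\alpha}\ \ge\ z\ \ge\ \frac{z-(1-\alpha)}{2-\alpha}=v_S.$$
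The first inequality is strict unless $\alpha=0$, and the second unless $\alpha=1$. So $v_R>v_S$, which forces $\alpha=1$. But then $v_R=(1+z)/2>0=v_P$, a contradiction.

In the second case, we may take $v_R=v_S=m>v_P$. With $\alpha:=\sigma_{R,S}$ and $\lambda:=\tau_R$, consistency for $R$ and $S$ reads
$$m(2+\alpha+\lambda)=\alpha-1+z(1-\lambda),\qquad m(4-\alpha-\lambda)=\alpha+z\lambda.\tag{4}$$
The first equation gives $m\le0$, so $\eta:=(1-\lambda)(m+z)\le0$. We can rewrite (4) as
$$m(3+\alpha)=\alpha-1+\eta,\qquad m(3-\alpha)=\alpha+z-\eta.$$
Hence $\frac{\alpha+z}{3-\alpha}\le m\le\frac{\alpha-1}{3+\alpha}$, and clearing denominators gives
$$2\alpha^2+(z-1)\alpha+3(1+z)\le0.\tag{5}$$
This quadratic has discriminant $(z-13)^2-192$, which is negative for $13-8\sqrt3<z<0$. That proves the claim about VE.

Now let $z\in(-1,0)$ be arbitrary. By Lemma A.1 and the first case, an LSVE with unequal valuations falls under the second case with $\lambda=\alpha$. Then (4) becomes
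$$m(2+2\alpha)=(1-\alpha)(z-1)\le0,\qquad m(4-2\alpha)=\alpha(1+z)\ge0.$$
So $m=0$, which requires both $\alpha=1$ and $\alpha=0$. Together with (2), this proves (i).

*Step 2: The Hopf bifurcation.* Let $\zeta:=e^{-2\pi i/3}$ and use the coordinate $w:=\sum_s\zeta^sv_s=x+\zeta y$. Define $B(w):=\sum_s\zeta^sb_s$ and $\Phi(w):=\sum_s\zeta^s\varphi_s$, both at sensitivity $1$. Since choice depends only on $\beta\mathbf v$, the reduced dynamics are
$$\dot w=-w+B(\beta w)+z\,\Phi(\beta w).\tag{6}$$

Cyclic relabeling gives $B(\zeta w)=\zeta B(w)$ and $\Phi(\zeta w)=\zeta\Phi(w)$. Their Taylor series therefore contain $w^j\bar w^k$ only if $j-k\equiv1\pmod 3$. Up to degree three, this leaves $w$, $\bar w^2$ and $w^2\bar w$.

Exchanging $v_P$ and $v_S$ sends $w$ to $\bar w$, $\varphi_s$ to $\varphi_{-s}$, and $b_s$ to $-b_{-s}$. Thus $\Phi(\bar w)=\overline{\Phi(w)}$ and $B(\bar w)=-\overline{B(w)}$. So the coefficients of $\Phi$ are real and those of $B$ are purely imaginary.

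For $B$ we need only the linear term. To first order, $b_s=\frac37\cdot\frac14(v_{s+1}-v_{s-1})$, so this term is $\frac3{28}(\zeta^{-1}-\zeta)w=\frac{3\sqrt3}{28}\,iw$.

The three monomials have different degrees, so their coefficients in $\Phi$ can be read off the real axis. Take $\mathbf v=(x,0,0)$ and $T:=\tanh(x/2)$. Then
$$\sigma_{R,P}=\sigma_{R,S}=\frac{1+T}2,\qquad\sigma_{P,S}=\frac12,\qquad\tau_R=\frac{1+T}{3-T},\qquad\tau_P=\tau_S=\frac{1-T}{3-T},$$
and (1) gives
$$\varphi_R=\frac{2-2T}{7+2T-T^2}=\frac27-\frac{18}{49}T+\frac{50}{343}T^2-\frac{226}{2401}T^3+O(T^4),$$
$$\varphi_P=\varphi_S=\frac4{14-9T+T^2}=\frac27+\frac9{49}T+\frac{67}{686}T^2+\frac{477}{9604}T^3+O(T^4).$$
Using $\zeta+\zeta^2=-1$ and $T=x/2-x^3/24+O(x^5)$, we get
$$\Phi(x)=\varphi_R-\varphi_S=-\frac{27}{98}x+\frac{33}{2744}x^2+\frac{383}{76832}x^3+O(x^4).$$

Write (6) as $\dot w=\mu w+\sum_{2\le j+k\le3}c_{jk}w^j\bar w^k+O(|w|^4)$. We have shown that
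$$\mu=-1-\frac{27\beta z}{98}+\frac{3\sqrt3\,\beta}{28}\,i,\qquad c_{20}=c_{11}=0,\qquad\Re c_{21}=\frac{383}{76832}\,z\beta^3.\tag{7}$$
Since $i\sqrt3\,(x+\zeta y)=(2y-x)+\zeta(y-2x)$, multiplication by $\mu$ has matrix (3). Its eigenvalues are $\mu$ and $\bar\mu$, with real part $\beta/\beta_c-1$. This gives the stated stability types.

We use the planar Hopf theorem in the following form (Kuznetsov, 2004, Sec. 3.5). Suppose a smooth family written as above satisfies, at $\beta=\beta_c$,
$$\mu=i\nu\ \text{ with }\nu>0,\qquad\frac{d}{d\beta}\Re\mu>0,\qquad\ell_1:=\frac{\Re(i\,c_{20}c_{11}+\nu c_{21})}{\nu^2}<0.$$
Then the bifurcation is supercritical: for $\beta$ slightly above $\beta_c$ there is a locally attracting periodic orbit, which shrinks to the origin as $\beta\downarrow\beta_c$. All three conditions follow from (7) and $z<0$. This proves (ii).[^2]

[^2]: In the coordinate $w/\sqrt3$, formula (7) gives $\ell_1=2681\sqrt3/(4374z)$, the value reported by JS.

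*Step 3: Uniqueness at high sensitivity.* Suppose there are SVE with $\delta>0$ along a sequence $\beta_n\to\infty$. By Lemmas A.1 and A.2, a subsequence converges to an LSVE with $\delta\ge1/8$, contradicting (i). So the origin is the only SVE for large $\beta$, and by (ii) it is linearly unstable once $\beta>\beta_c$. □

Proposition 1 also describes long-run behavior when $\beta>\max\{\bar\beta,\beta_c\}$. Forward trajectories of (6) are bounded because $B$ and $\Phi$ are. The only rest point is a source, so it lies in the $\omega$-limit set of no other trajectory. The Poincaré–Bendixson theorem then shows that the $\omega$-limit set of every nonstationary trajectory is a periodic orbit.

## C Further illustrations

### C.1 Example: The VE threshold is sharp

Let $-1<z\le13-8\sqrt3$. The quadratic in (5) then has real roots. Their product is positive and their sum is $(1-z)/2\in(0,1)$, so both lie in $(0,1)$. Take a root $\alpha$, and set $\lambda=1$ and $m=(\alpha-1)/(3+\alpha)$. Then (4) holds and $m>-1/3>z$, so $(v_R,v_P,v_S)=(m,z,m)$ is a VE. The threshold in Proposition 1(i) therefore cannot be lowered, although none of these additional VE is an LSVE.

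### C.2 Example: Dropping the ternary menu

The same proof covers the symmetric tree with six equally likely unary and binary menus, for all $z\in(-1,0)$. Set $\tau_s=0$ in (1). The first claim of Lemma A.1, Lemma A.2 and Step 3 are unchanged, and the symmetric SVE is $\frac z2\mathbf 1$.

In Step 1, the first case has $v_P=z/3<0$ and ends in the same contradiction. In the second case $|m|<1$, and consistency reads
$$(1-\alpha)(m-1)=3m-z=\alpha(1+m).$$
The left side is nonpositive, the right side is nonnegative, and they cannot both vanish. So every VE has equal valuations.

In Step 2, the linear term of $B$ is $\frac{\sqrt3}8iw$, and
$$\Phi(x)=\frac1{2+T}-\frac2{4-T}=-\frac3{16}x+\frac3{128}x^2+\frac7{1024}x^3+O(x^4).$$
The cubic coefficient is again positive, so a supercritical Hopf bifurcation occurs at $\beta=-16/(3z)$. This is the critical value recorded in Proposition 3(iv) of JS.
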